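\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{The limit of Monte Carlo accuracy for $G$-neutral stochastic functional differential equations with additive noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the worst-case cost of a neutral stochastic functional differential equation driven by $G$-Brownian motion can be computed from values of its coefficients. The coefficients are Lipschitz, the drift is bounded, the neutral term is a contraction, and the noise is scalar and additive, with volatility in $[1-\delta,1+\delta]$, $0<\delta\le 1/2$. A nested Monte Carlo method of cost polynomial in $1/\delta$ has error $O(\delta^2\log^2(1/\delta))$. Conversely, every randomized algorithm that uses $N$ values has error at least $c\delta^2/\sqrt{\log N}$ on some equation of the class. Thus accuracy $\delta^a$ has polynomial cost for $a<2$, and cost exponential in a power of $1/\delta$ for $a>2$. For fixed $\delta$ the optimal error has exact order $(\log N)^{-1/2}$. The method rests on a first-order expansion of the $G$-expectation with remainder $O(\delta^2\log^2(1/\delta))$. We prove this expansion in any dimension, for every path functional that is Lipschitz in the uniform norm.
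\end{abstract}

\section{Introduction}

When the intensity of a noise is only known to lie in an interval, a system is judged by its worst expected cost. This point of view goes back to \cite{ALP,Lyons}. Peng \cite{Peng} built a stochastic calculus on it, and \cite{DHP} represented his $G$-expectation $\hE$ as a supremum over adapted volatilities. Elgroud, Boutabia, Redjil and Kebiri \cite{EBRK} considered neutral stochastic functional differential equations driven by a $G$-Brownian motion $B$ ($G$-NSFDEs),
\begin{equation}\label{general}
d[X(t)-Q(t,X_t)]=b(t,X_t)\,dt+\gamma(t,X_t)\,d\langle B\rangle_t+\sigma(t,X_t)\,dB_t,\qquad X_0=\eta,
\end{equation}
where $X_t=\{X(t+\theta):-\tau\le\theta\le0\}$, together with the cost
\begin{equation}\label{cost}
J=\hE\Big[\int_0^T\mathcal L(t,X_t)\,dt+\Psi(X_T)\Big].
\end{equation}
They studied relaxed controls of this system, and they simulated the uncontrolled equation by an Euler--Maruyama scheme. Simulated trajectories do not by themselves give the supremum in (\ref{cost}). We ask whether any method of simulation gives it at a reasonable cost.

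Without memory, $J$ is obtained from a parabolic equation, which can be discretized in low dimension \cite{YZ,PPYZ}. Without uncertainty, plain Monte Carlo has polynomial cost, whatever the memory. When both are present there are convergent schemes \cite{Dol,Tan}, which require dynamic programming on a space of paths, and there are regression methods \cite{GHL}. Polynomial cost bounds exist for semilinear equations in high dimension \cite{HJ}. For (\ref{cost}) we know of neither such a bound nor a proof that none exists.

In this paper we take $T=1$ and scalar additive noise, $\gamma=0$ and $\sigma=1$, with volatility in $[1-\delta,1+\delta]$ and $0<\delta\le1/2$. The data are Lipschitz, $b$ is bounded and $Q$ is a contraction. Let $e_N(\delta)$ be the smallest mean error that a randomized adaptive algorithm can guarantee on this class with $N$ evaluations of the coefficients. Theorem \ref{main} states that
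\[
\begin{array}{ll}
e_N(\delta)\le C\delta^2\log^2(1/\delta)&\text{for }N\ge C\delta^{-10},\\[3pt]
c\,\delta^2(\log N)^{-1/2}\le e_N(\delta)\le C(\log N)^{-1/2}\quad&\text{for }N\ge C.
\end{array}
\]
There is therefore a threshold at accuracy $\delta^2$. For $a<2$ and small $\delta$, accuracy $\delta^a$ takes polynomially many evaluations. For $a>2$ it takes at least $\exp(c\delta^{4-2a})$. For any fixed $\delta>0$, however small, no algorithm converges at a polynomial rate in $N$.

The harder half is the first bound. It comes from Theorem \ref{expansion}: if $W$ is a standard Brownian motion and $F$ is $1$-Lipschitz in the uniform norm, then
\begin{equation}\label{introexp}
\big|\hE[F(B)]-E[F(W)]-\delta\Lambda(F)\big|\le C\delta^2\log^2(1/\delta),
\end{equation}
where $\Lambda(F)$ is given by two nested Wiener expectations. Expansions in the size of the uncertainty were obtained by Fouque and Ren \cite{FR} for European options, and by Bartl, Neufeld and Park \cite{BNP1,BNP2} for smooth costs. The idea of turning such an expansion into a nested Monte Carlo method is in \cite{BNP2}, for functions of the terminal value. Estimate (\ref{introexp}) requires no smoothness, convexity or Markov structure, and its constant does not depend on $F$.

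A volatility scenario is usually singular to Wiener measure. If its perturbation is averaged over a time $k$, the path moves by about $\delta\sqrt k$, and the perturbation becomes a drift of size about $\delta/\sqrt k$. We show that the part of the second derivative of $F$ at time scale $k$ has mean size about $\sqrt k$, and that its mean sensitivity to the path is about $1/\sqrt k$. Both products are of order $\delta$ at every scale, which leads to (\ref{introexp}).

\textbf{Motivation:} The example behind \cite{EBRK} is a particle in a fluid. The force on it has memory, the noise is additive, and the intensity is only known to lie in $[\sigma_{\min},\sigma_{\max}]$. After scaling, $\delta=(\sigma_{\max}-\sigma_{\min})/(\sigma_{\max}+\sigma_{\min})$. Ignoring the uncertainty produces an error of order $\delta$. For the class of models above, simulation at polynomial cost recovers this first-order effect. Up to logarithms, it can guarantee nothing more.

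Section \ref{prelim} fixes the notation. Section \ref{form} formulates the problem, reduces it to a Lipschitz functional of the noise and proves the expansion. Section \ref{num} gives the algorithms and the lower bounds.

\section{Preliminaries}\label{prelim}

Let $W$ be a standard Brownian motion in $\R^d$, indexed by $[0,\infty)$. Let $\Omega$ be the space of continuous $w:[0,1]\to\R^d$ with $w(0)=0$, normed by $\|w\|=\max_{t,j}|w_j(t)|$. We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $a:a'=\mathrm{tr}(a^\top a')$.

Fix a compact convex set $\mathcal A$ of $d\times d$ matrices that contains $0$ and lies in the unit ball, and put
\[
g(\Gamma)=\max_{a\in\mathcal A}\,a:\Gamma .
\]
The function $g$ is $1$-Lipschitz and $0\le g(\Gamma)\le|\Gamma|$. The \emph{scalar case} is $d=1$, $\mathcal A=[-1,1]$, where $g(\Gamma)=|\Gamma|$. Throughout, $0<\delta\le1/2$ and $L=\log(1/\delta)$.

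\begin{definition}
A scenario is an $\mathcal A$-valued process $\alpha$, progressively measurable for the filtration of $W$. With $Y=\int_0^\cdot\alpha\,dW$, we set
\begin{equation}\label{Gexp}
\hE[F(B)]=\sup_\alpha E[F(W+\delta Y)] .
\end{equation}
\end{definition}

By \cite{DHP}, for Lipschitz $F$ this is the $G$-expectation with $G(A)=\frac12\max_{a\in\mathcal A}A:(I+\delta a)(I+\delta a)^\top$. We use only formula (\ref{Gexp}).

Let $\omega(w,r)$ be the modulus of continuity of $w$. Each coordinate of $W+\delta Y$ is a Brownian motion run with a clock of speed at most $9/4$. The usual moment bound for the Brownian modulus therefore gives
\begin{equation}\label{modulus}
\hE[\omega(B,r)^2]\le Cr\log(2/r),\qquad 0<r\le1 .
\end{equation}
The norm $\|\cdot\|_2$ always refers to Wiener measure.

\begin{lemma}\label{girsanov}
Let $U=\int_0^\cdot U'\,dt$, with $U'$ progressively measurable and $|U'|\le\theta\le1$. For every Borel $\Phi:\Omega\to\R$ with $\|\Phi\|_2<\infty$,
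\[
|E\Phi(W+U)-E\Phi(W)|\le2\theta\|\Phi\|_2,\qquad E|\Phi(W+U)|\le3\|\Phi\|_2 .
\]
\end{lemma}

\begin{proof}
By Girsanov's theorem, $V=W+U$ is a Brownian motion under a measure $\widetilde P$ for which $R=dP/d\widetilde P$ is the stochastic exponential of $\int_0^1U'\cdot dV$. Under $\widetilde P$ the variable $R$ has mean $1$ and variance at most $e^{\theta^2}-1\le2\theta^2$. Apply the Cauchy--Schwarz inequality to $\Phi(V)(R-1)$. The second bound follows from the first, applied to $|\Phi|$.
\end{proof}

Write $w^s=w(\cdot\wedge s)$ and $\widetilde W^s=W-W^s$. For a functional $\Phi$ of the path, set
\[
(E_s\Phi)(w)=E\,\Phi(w^s+\widetilde W^s).
\]
This is a version of the conditional expectation under Wiener measure, and it is defined for \emph{every} $w$. If $p$ is deterministic, vanishes on $[0,s]$ and has $p'\in L^2$, the Cameron--Martin formula reads
\begin{equation}\label{CM}
E\,\Phi(w^s+p+\widetilde W^s)=E_s[\Phi\,\mathcal E(p)](w),\qquad
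\mathcal E(p)=\exp\Big(\int p'\cdot dW-\frac12\int|p'|^2dt\Big).
\end{equation}
Finally, we define a step, a ramp and a normalized increment by
\[
\one_s=\one_{(s,\infty)},\qquad \rho^h_s(t)=\min\Big(\frac{(t-s)^+}{h},1\Big),\qquad \xi^h_s=\frac{W(s+h)-W(s)}{\sqrt h}.
\]

\section{Formulation of the problem}\label{form}

\subsection{Problem of worst-case evaluation}

In this subsection and the next we are in the scalar case. Fix $\tau>0$, $K\ge1$ and $0<k_0<1$, and give $C([-\tau,0];\R)$ the uniform norm. For $w\in\Omega$ consider
\begin{equation}\label{eq}
X(t)=\eta(0)-Q(0,\eta)+Q(t,X_t)+\int_0^tb(s,X_s)\,ds+w(t),\qquad X_0=\eta .
\end{equation}
For $w=B$ this is (\ref{general}) with $\gamma=0$ and $\sigma=1$. We make the following assumptions.

\begin{description}
\item[$(A_1)$] The segment $\eta$ is $K$-Lipschitz, $|b|\le K$, and each of $\varphi=b,\mathcal L,\Psi$ satisfies $|\varphi(t,x)-\varphi(t',y)|\le K(|t-t'|+\|x-y\|)$.
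\item[$(A_2)$] $|Q(t,x)-Q(t',y)|\le K|t-t'|+k_0\|x-y\|$.
\end{description}

\begin{definition}
An algorithm with $N$ evaluations knows $\delta,\tau,K,k_0,\eta$ and draws a random seed. It then asks, one after another, for at most $N$ values of $Q$, $b$, $\mathcal L$ or $\Psi$ at points of its choice, and returns a number $\widetilde J$. Each question, and $\widetilde J$, is a measurable function of the seed and the earlier answers. We set
\[
e_N(\delta)=\inf\ \sup\ E|\widetilde J-J| ,
\]
where the infimum is over these algorithms and the supremum is over all data satisfying $(A_1)$ and $(A_2)$.
\end{definition}

Only evaluations are counted. A lower bound on $e_N$ thus applies to any method that samples the coefficients, including methods based on trees, regression or importance sampling.

\subsection{Existence, uniqueness and discretization of the solution}

Let $t_i=i/n$. Define $x$ by $x=\eta$ on $[-\tau,0]$, by
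\[
x(t_{i+1})=\eta(0)-Q(0,\eta)+Q(t_i,x_{t_i})+\frac1n\sum_{j\le i}b(t_j,x_{t_j})+w(t_{i+1}),
\]
and by linear interpolation between grid points. Put
\[
F(w)=\int_0^1\mathcal L(t,X_t)\,dt+\Psi(X_1),\qquad F_n(w)=\frac1n\sum_{i<n}\mathcal L(t_i,x_{t_i})+\Psi(x_1).
\]
The number $F_n(w)$ depends only on $w(t_1),\dots,w(t_n)$, and computing it takes $3n+1$ evaluations.

\begin{lemma}\label{euler}
Under $(A_1)$ and $(A_2)$, equation (\ref{eq}) has a unique continuous solution. The functionals $F$ and $F_n$ are $C_1$-Lipschitz, and
\[
|J-\hE[F_n(B)]|\le C\sqrt{n^{-1}\log(2n)} .
\]
The constants depend only on $K$ and $k_0$.
\end{lemma}

\begin{proof}
Consider paths equal to $\eta$ on $[-\tau,0]$, with the distance given by $\sup_{0\le t\le1}e^{-\lambda t}|X(t)|$. The right side of (\ref{eq}) has Lipschitz constant $k_0+K/\lambda$, which is less than $1$ for large $\lambda$. This gives existence, uniqueness and Lipschitz dependence on $w$.

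We shall use the following form of Gronwall's lemma. If $0=v_0\le v_1\le\dots$ and
\begin{equation}\label{gron}
v_{i+1}\le k_0v_i+\frac Kn\sum_{j\le i}v_j+r,
\end{equation}
then $v_n\le Cr$. Indeed, $k_0v_i\le k_0v_{i+1}$ can be absorbed on the left. The uniform distances on $[-\tau,t_i]$ between the schemes driven by $w$ and $w'$ satisfy (\ref{gron}) with $r=\|w-w'\|$. So $F_n$ is Lipschitz.

Let $\omega_X$ be the modulus of $X$ on $[-\tau,1]$ at step $1/n$. From (\ref{eq}) we get $\omega_X\le k_0\omega_X+\omega(w,1/n)+C/n$. The distances $v_i=\sup_{[-\tau,t_i]}|x-X|$ satisfy (\ref{gron}) with $r=C(\omega_X+1/n)$. Hence $|F-F_n|(w)\le C(\omega(w,1/n)+1/n)$. Since $J=\hE[F(B)]$, we conclude by (\ref{modulus}).
\end{proof}

\subsection{The second derivative of a Lipschitz functional}

For the rest of Section \ref{form}, $d$ and $\mathcal A$ are arbitrary, $F:\Omega\to\R$ is any $1$-Lipschitz functional, and constants depend only on $d$. For $0<h\le2$ define
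\[
\Gamma^h_s=\frac1h\,E_s\big[F\,\big(\xi^h_s(\xi^h_s)^\top-I\big)\big],\qquad
S_h=\int_0^1g(\Gamma^h_s)\,ds,\qquad \Lambda_h(F)=E\,S_h(W).
\]
The weight is the usual one for second derivatives \cite{FLLLT,FTW}.

Call $F$ \emph{regular} if $F(w)=f(w(t_1),\dots,w(t_n))$, where $f$ is smooth on $\R^{nd}$ and has bounded derivatives of all positive orders. The Lipschitz condition then says that the $\ell^1$ norm of the gradient satisfies $\|\nabla f\|_1\le1$. Any $1$-Lipschitz $F$ has a regular $1$-Lipschitz approximation $F^{(n)}$ with
\begin{equation}\label{approx}
|F-F^{(n)}|(w)\le\omega(w,1/n)+1/n .
\end{equation}
To obtain it, compose $F$ with linear interpolation and mollify. By the Cauchy--Schwarz inequality, this replacement changes $\Gamma^h$ by at most
\begin{equation}\label{approx2}
Ch^{-1}\|F-F^{(n)}\|_2\quad\text{in }L^2(ds\otimes P).
\end{equation}

Let $F$ be regular, and let $\nabla_i$ be the gradient in the variable $w(t_i)$. For real functions $e,e'$ of time put
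\[
\partial_eF=\sum_ie(t_i)\nabla_if,\qquad
\partial^2_{e,e'}F=\sum_{i,j}e(t_i)e'(t_j)\nabla_i\nabla_j^\top f,\qquad
H_s[e,e']=E_s\partial^2_{e,e'}F .
\]
Differentiating (\ref{CM}) with $p=\rho^h_s\,y$ at $y=0\in\R^d$ gives
\begin{equation}\label{ibp}
H_s[\rho^h_s,e]=h^{-1/2}E_s\big[\xi^h_s(\partial_eF)^\top\big],\qquad \Gamma^h_s=H_s[\rho^h_s,\rho^h_s].
\end{equation}
In particular $|\Gamma^h_s|\le Ch^{-1/2}$. We measure what a time interval of length $h$ reveals about the gradient by
\[
M_s=E_s\nabla f,\qquad D^h_s=\Big(\frac1h\,E_s\|M_{s+h}-M_s\|_1^2\Big)^{1/2}.
\]
The next lemma is the entropy bound for martingales of probability vectors, known from the theory of repeated games \cite{Ney}.

\begin{lemma}\label{entropy}
For regular $F$, we have $E\int_0^1D^h_s(W)^2\,ds\le2\log(2nd)$.
\end{lemma}

\begin{proof}
Form a probability vector $\pi$ with $2nd$ entries by taking the positive and negative parts of the entries of $\nabla f(W)$ and adding $(1-\|\nabla f\|_1)/(2nd)$ to each. Let $\pi_s=E_s\pi$, and let $\mathcal H(s)\in[0,\log(2nd)]$ be the expected Shannon entropy of $\pi_s$. For $s<t$, Pinsker's inequality and the martingale property give
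\[
E\|M_t-M_s\|_1^2\le E\|\pi_t-\pi_s\|_1^2\le2E\sum_l\pi_t^l\log\frac{\pi_t^l}{\pi_s^l}=2\big(\mathcal H(s)-\mathcal H(t)\big).
\]
It remains to note that $\int_0^1(\mathcal H(s)-\mathcal H(s+h))\,ds\le\int_0^h\mathcal H(s)\,ds\le h\log(2nd)$.
\end{proof}

\begin{lemma}\label{three}
Let $F$ be regular and $0<h\le2$. The following hold with constants independent of $n$.
\begin{description}
\item[$(i)$] If $|e|\le1$, then $|H_s[\rho^h_s,e]|\le CD^h_s$.
\item[$(ii)$] For all $w,w'\in\Omega$,
\[
|\Gamma^h_s(w)-\Gamma^h_s(w')|\le Ch^{-1/2}\|w-w'\|\int_0^1D^h_s(\lambda w+(1-\lambda)w')\,d\lambda .
\]
\item[$(iii)$] If $(e_s)$ is a deterministic measurable family, $|e_s|\le1$, and $e_s$ vanishes outside $(s,s+2h]$, then
\[
\Big\|\int_0^1|H_s[\rho^h_s,e_s]|\,ds\Big\|_2\le C\sqrt{h\log(8/h)} .
\]
\end{description}
\end{lemma}

\begin{proof}
Let $\zeta$ be a real centered function of the increments of $W$ on $[s,s+h]$. Then $E_s[\zeta\nabla f]=E_s[\zeta(M_{s+h}-M_s)]$, so
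\begin{equation}\label{key}
\|E_s[\zeta\nabla f]\|_1\le\sqrt h\,\|\zeta\|_2\,D^h_s .
\end{equation}
Part $(i)$ follows from (\ref{ibp}) and (\ref{key}), applied to the entries of $\xi=\xi^h_s$. The derivative of $\Gamma^h_s$ in a fixed direction $z\in\Omega$ is
\[
h^{-1}E_s\Big[(\xi\xi^\top-I)\sum_iz(t_i\wedge s)\cdot\nabla_if\Big].
\]
By (\ref{key}) its norm is at most $Ch^{-1/2}\|z\|D^h_s$. This proves $(ii)$.

For $(iii)$, put $a_s=\sum_{s<t_i\le s+2h}\|\nabla_if\|_1$ and $m_s=E_sa_s$. Then $a_s\le1$ and $\int_0^1a_s\,ds\le2h$. Consequently
\[
E\Big(\int_0^1m_s\,ds\Big)^2=2E\int_0^1m_s\,E_s\Big[\int_s^1a_r\,dr\Big]ds\le8h^2 .
\]
Choose $R=C\sqrt{\log(8/h)}$ so that $E[|\xi|;|\xi|>R]\le h$. By (\ref{ibp}),
\[
|H_s[\rho^h_s,e_s]|\le h^{-1/2}E_s[a_s|\xi|]\le h^{-1/2}(Rm_s+h),
\]
and $(iii)$ follows.
\end{proof}

\begin{proposition}\label{limit}
Let $F$ be $1$-Lipschitz. For $0<h\le1$ and $h\le k\le2h$,
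\begin{equation}\label{scale}
\Big\|\int_0^1|\Gamma^h_s-\Gamma^k_s|\,ds\Big\|_2\le C\sqrt{h\log(8/h)} .
\end{equation}
Hence $\Gamma^h$ has a limit $\Gamma$ in $L^1(ds\otimes P)$ as $h\to0$. The number
\[
\Lambda(F)=E\int_0^1g(\Gamma_s)\,ds
\]
satisfies $0\le\Lambda(F)\le C$ and $|\Lambda(F)-\Lambda_h(F)|\le C\sqrt{h\log(8/h)}$.
\end{proposition}

\begin{proof}
The function $e_s=\rho^h_s-\rho^k_s$ is bounded by $1$ and vanishes outside $(s,s+k]$. For regular $F$ we have
\[
\Gamma^h_s-\Gamma^k_s=H_s[\rho^h_s,e_s]+H_s[\rho^k_s,e_s]^\top,
\]
so (\ref{scale}) follows from Lemma \ref{three}$(iii)$. By (\ref{approx}) and (\ref{approx2}), both (\ref{scale}) and the bound $\Lambda_1\le C$ extend to all $F$. The other statements follow by summing (\ref{scale}) over dyadic scales.
\end{proof}

\subsection{Approximation of the $G$-expectation}

Put $h=C_0\delta^2L$, with a large constant $C_0$ fixed below. Until Theorem \ref{expansion}, $\delta$ is so small that $h\le1$, and $F$ is regular with $n=\lceil\delta^{-10}\rceil$. Thus $\log(2nd)$ and $\log(8/h)$ are at most $CL$.

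Extend $Y$ by constants outside $[0,1]$. Call a scenario \emph{tame} if, almost surely,
\begin{equation}\label{tame}
\delta|Y(t)-Y(s)|\le\sqrt{h\max(t-s,h)}\qquad\text{for all }s\le t .
\end{equation}
For an arbitrary scenario, let $\vartheta$ be the first time $t$ at which equality holds for some $s\le t$, with $\vartheta=1$ if there is none. Then $\alpha\one_{[0,\vartheta]}$ is tame.

Each $[s,t]\subset[0,1]$ lies in one of at most $4h^{-2}$ intervals with endpoints in $h\mathbb Z$, of length at most $3\max(t-s,h)$. Apply the exponential martingale inequality to each coordinate of $Y$ on each of these intervals. For $C_0$ large enough this gives
\begin{equation}\label{stop}
P(\vartheta<1)\le8d\,h^{-2}\exp\Big(-\frac{h}{24d\,\delta^2}\Big)\le\delta^6 .
\end{equation}

For a tame scenario and $k\ge h$, define the averaged noise
\begin{equation}\label{Vk}
V^k(t)=W(t)+\frac\delta k\int_{t-k}^tY(r)\,dr=W(t)+\delta\int_0^t\rho^k_r(t)\,dY(r).
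\end{equation}
By (\ref{tame}),
\begin{equation}\label{trade}
\|V^k-(W+\delta Y)\|\le\sqrt{hk},\qquad |(V^k-W)'|\le\sqrt{h/k}\le1 .
\end{equation}
If $V$ is a fixed convex combination of such processes, Lemmas \ref{girsanov} and \ref{entropy} show that
\begin{equation}\label{Dbound}
E\int_0^1D^{k}_s(V)\,ds\le C\sqrt L\qquad\text{for every }0<k\le2 .
\end{equation}

\begin{lemma}\label{ito}
For every tame scenario,
\[
\Big|EF(W+\delta Y)-EF(W)-\delta E\int_0^1\alpha_s:\Gamma^h_s(V^h)\,ds\Big|\le C\delta^2L .
\]
\end{lemma}

\begin{proof}
By (\ref{trade}), replacing $W+\delta Y$ by $V^h$ changes the left side by at most $h$. Write $\rho_s=\rho^h_s$ and $\xi=\xi^h_s$. Introduce the paths
\[
Z_s(t)=W(t\wedge s)+\delta\int_0^s\rho_r(t)\,dY(r)=W(t\wedge s)+\frac\delta h\int_{t-h}^tY(r\wedge s)\,dr .
\]
Their values on the grid form a martingale in $\R^{nd}$, with $Z_0=0$, $Z_1=V^h$ and $dZ_s=(\one_sI+\delta\rho_s\alpha_s)\,dW(s)$. The function $u(s,z)=EF(z+\widetilde W^s)$ is continuous, and between grid times it satisfies $\partial_su+\frac12\mathrm{tr}\,\partial^2_{\one_s,\one_s}u=0$. It\^o's formula gives
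\begin{equation}\label{itoid}
EF(V^h)-EF(W)=E\int_0^1\Big(\delta\,\alpha_s:\partial^2_{\rho_s,\one_s}u+\frac{\delta^2}2\,\alpha_s\alpha_s^\top:\partial^2_{\rho_s,\rho_s}u\Big)(s,Z_s)\,ds .
\end{equation}

We have $Z_s=(V^h)^s+p$, where $p$ vanishes on $[0,s]$, is constant after $s+h$, and has derivative $\delta(Y(s)-Y(t-h))/h$ in between. By (\ref{tame}), $|p'|\le1$. Freeze $p$ and $w=V^h$. For $|e|\le1$, Gaussian integration by parts as in (\ref{ibp}), followed by (\ref{CM}), gives
\[
\partial^2_{\rho_s,e}u(s,w^s+p)=h^{-1/2}E_s\big[\zeta\,(\partial_eF)^\top\big](w),\qquad
\zeta=\Big(\xi-\frac{p(s+h)}{\sqrt h}\Big)\mathcal E(p).
\]
The vector $\zeta$ is centered and depends only on the increments on $[s,s+h]$. Since $\int|p'|^2\le h$ and $|p(s+h)|\le h$,
\[
\|\zeta-\xi\|_2\le\|\xi\|_4\,\|\mathcal E(p)-1\|_4+\sqrt h\,\|\mathcal E(p)\|_2\le C\sqrt h .
\]
Applying (\ref{key}) to the entries of $\zeta-\xi$, we obtain
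\[
\big|\partial^2_{\rho_s,e}u(s,Z_s)-H_s[\rho_s,e](V^h)\big|\le C\sqrt h\,D^h_s(V^h).
\]

Now $H_s[\rho_s,\one_s]=\Gamma^h_s+H_s[\rho_s,\one_s-\rho_s]$. Using also Lemma \ref{three}$(i)$, we see that the integrand in (\ref{itoid}) differs from $\delta\,\alpha_s:\Gamma^h_s(V^h)$ by at most
\[
C(\delta\sqrt h+\delta^2)D^h_s(V^h)+\delta\,\big|H_s[\rho_s,\one_s-\rho_s](V^h)\big| .
\]
Both terms have expected integral at most $C\delta\sqrt{hL}\le C\delta^2L$. For the first this follows from (\ref{Dbound}), and for the second from Lemmas \ref{girsanov} and \ref{three}$(iii)$.
\end{proof}

The drift of $V^h$ can be of order one, so Lemma \ref{girsanov} does not allow us to replace $V^h$ by $W$ directly. We make the replacement one scale at a time.

\begin{lemma}[stability]\label{stab}
For every tame scenario, $|ES_h(V^h)-\Lambda_h(F)|\le C\delta L^2$.
\end{lemma}

\begin{proof}
Put $\Delta(k)=ES_k(V^k)-ES_k(W)$. For $h\le k\le1$ we write $\Delta(k)-\Delta(2k)=I_1+I_2$, where
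\begin{align*}
I_1&=ES_k(V^k)-ES_k(V^{2k}),\\
I_2&=E(S_k-S_{2k})(V^{2k})-E(S_k-S_{2k})(W).
\end{align*}
By (\ref{trade}), $\|V^k-V^{2k}\|\le3\sqrt{hk}$. Lemma \ref{three}$(ii)$ and (\ref{Dbound}) then give
\[
|I_1|\le Ck^{-1/2}\sqrt{hk}\,\sqrt L=C\sqrt{hL}.
\]
By Lemma \ref{girsanov}, (\ref{trade}) and (\ref{scale}),
\[
|I_2|\le2\sqrt{h/k}\;\|S_k-S_{2k}\|_2\le C\sqrt{hL}.
\]
After at most $CL$ doublings of $h$ we reach some $k\in[1,2]$. There $|S_k|\le C$, so $|\Delta(k)|\le C\sqrt h$ by Lemma \ref{girsanov}. Therefore $|\Delta(h)|\le CL\sqrt{hL}\le C\delta L^2$.
\end{proof}

\begin{theorem}\label{expansion}
There is a constant $C$, depending only on $d$, such that for every $1$-Lipschitz $F:\Omega\to\R$ and every $0<\delta\le1/2$,
\[
\big|\hE[F(B)]-EF(W)-\delta\Lambda(F)\big|\le C\delta^2\log^2(1/\delta).
\]
\end{theorem}

\begin{proof}
The left side is always at most $C\delta$, so we may assume that $\delta$ is small. By Proposition \ref{limit}, replacing $\Lambda$ by $\Lambda_h$ costs at most $C\delta^2L$. By (\ref{modulus}), (\ref{approx}) and (\ref{approx2}), replacing next $F$ by $F^{(n)}$ with $n=\lceil\delta^{-10}\rceil$ costs at most $C\delta^2$. We are then in the setting of Lemmas \ref{ito} and \ref{stab}.

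By (\ref{stop}) and Doob's inequality, stopping a scenario at $\vartheta$ changes $EF(W+\delta Y)$ by at most $2\delta^4$. For a tame scenario, the two lemmas and the inequality $\alpha:\Gamma\le g(\Gamma)$ give
\[
EF(W+\delta Y)\le EF(W)+\delta\Lambda_h(F)+C\delta^2L^2 .
\]
Taking the supremum proves the upper bound.

For the lower bound, let $\Pi$ be the Euclidean projection onto $\mathcal A$. The matrix $\Pi(\Gamma/\delta)$ maximizes $a:\Gamma-\delta|a|^2/2$ over $\mathcal A$, so $\Pi(\Gamma/\delta):\Gamma\ge g(\Gamma)-\delta$. Consider the equation
\[
dY(s)=\Pi\big(\Gamma^h_s(V^h)/\delta\big)\,dW(s),\qquad Y(0)=0,
\]
with $V^h$ given by the first formula in (\ref{Vk}). Its coefficient is bounded, nonanticipative and Lipschitz in the path of $Y$. It therefore has a strong solution, which defines a scenario. Stop this scenario at $\vartheta$, which does not change $V^h$ before $\vartheta$. For the resulting tame scenario, (\ref{stop}) and $|\Gamma^h|\le Ch^{-1/2}$ give
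\[
E\int_0^1\alpha_s:\Gamma^h_s(V^h)\,ds\ge ES_h(V^h)-\delta-Ch^{-1/2}\delta^6 .
\]
Lemmas \ref{ito} and \ref{stab} complete the proof.
\end{proof}

\section{Numerical analysis: optimal accuracy for $G$-NSFDEs}\label{num}

We return to the scalar case and to equation (\ref{eq}). Constants now depend only on $\tau$, $K$ and $k_0$. We need two more lemmas. The first is Bakhvalov's averaging argument; see \cite{Novak}.

\begin{lemma}\label{hide}
Consider reference data with cost $J_0$, and a finite family of data with the same $\eta$ and with costs $J_v\ge J_0+r$. Suppose that, for each possible evaluation, the answer differs from the reference answer for at most a fraction $1/(4N)$ of the indices $v$. Then every algorithm with $N$ evaluations has mean error at least $3r/8$ on the reference data or on some member of the family.
\end{lemma}

\begin{proof}
Fix the seed and run the algorithm on the reference data. For at least three quarters of the indices $v$, all the answers in this run agree with those for the data $v$, so the two runs return the same number. The error on the reference data plus the average error on the family is therefore at least $3r/4$. Integrate over the seed.
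\end{proof}

The second lemma quantizes all scenarios at once. The counting follows the method of Birman and Solomyak \cite{BS}.

\begin{lemma}\label{net}
For each integer $m\ge1$ there is a set $\mathcal N\subset\Omega$ with at most $\exp(C2^m)$ elements such that $\hE[\mathrm{dist}(B,\mathcal N)]\le C2^{-m/2}$.
\end{lemma}

\begin{proof}
Expand $w$ in the Faber--Schauder basis. Level $0$ is the function $t$, and level $j\ge1$ consists of $2^{j-1}$ nonoverlapping tents of height $1$. The coefficients $c_{jl}$ satisfy $\hE|c_{jl}(B)|^{16}\le C2^{-8j}$ by the Burkholder--Davis--Gundy inequality. Hence $\hE\|B\|_*^{16}\le C$, where
\[
\|w\|_*^{16}=\sum_{j\ge0}2^{7j-2|j-m|}\sum_l|c_{jl}(w)|^{16}.
\]

Suppose that $\|w\|_*\le1$. Round $c_{jl}$ towards zero to an integer multiple $n_{jl}$ of $2^{-m/2-|j-m|/4}$. This moves $w$ by at most $C2^{-m/2}$. Moreover, for $i\ge0$,
\[
\sum_l|n_{jl}|\le\sum_l|n_{jl}|^{16}\le
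\begin{cases}2^{m-i}&\text{if }j=m+i,\\ 2^{j+14i}&\text{if }j=m-i.\end{cases}
\]
For positive integers $D$ and $R$, at most $2^{\min(D,R)}\binom{D+R}{D}$ points of $\mathbb Z^D$ have $\ell^1$ norm at most $R$. The logarithm of this number is at most $C\min(D,R)(1+|\log(R/D)|)$. With $D=2^j$, the levels $m\pm i$ contribute at most $C2^{m-i}(1+i)$ to the logarithm of the number of rounded paths. Levels above $2m$ vanish. So the rounded paths form a set $\mathcal N_0$, containing $0$, of size at most $\exp(C2^m)$.

Let $\mathcal N$ be the union of the sets $\lambda\mathcal N_0$, $\lambda=1,\dots,2^m$. Separating the cases $\|w\|_*\le2^m$ and $\|w\|_*>2^m$, we get
\[
\mathrm{dist}(w,\mathcal N)\le C2^{-m/2}(1+\|w\|_*)+2^{-m}\|w\|\,\|w\|_* .
\]
Take expectations in each scenario.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Consider the class of equations (\ref{eq}) satisfying $(A_1)$ and $(A_2)$, driven by a $G$-Brownian motion with volatility in $[1-\delta,1+\delta]$, $0<\delta\le1/2$. There are $c,C>0$, depending only on $\tau,K,k_0$, such that the following hold.
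\begin{description}
\item[$(i)$] If $N\ge C\delta^{-10}$, then $e_N(\delta)\le C\delta^2\log^2(1/\delta)$. The bound is attained by a nested Monte Carlo method whose number of arithmetic operations and random draws is also polynomial in $1/\delta$.
\item[$(ii)$] If $N\ge2$, then $e_N(\delta)\ge c\,\delta^2/\sqrt{\log N}$. This holds even if only the neutral term is unknown, with $\eta=0$, $b=\mathcal L=0$ and $\Psi(x)=x(0)$.
\item[$(iii)$] If $N\ge C$, then $e_N(\delta)\le C/\sqrt{\log N}$. The bound is attained by a deterministic algorithm.
\end{description}
\end{theorem}

\begin{proof}
$(i)$ Let $n=\lceil\delta^{-4}\rceil$, $m=\lceil\delta^{-2}\rceil$ and now $h=\delta^2$. The algorithm has three steps.
\begin{enumerate}
\item Let $\widetilde J_0$ be the average of $F_n$ over $n$ independent Brownian paths.
\item Draw $s$ uniformly in $[0,1]$ and a Brownian path $w$. Draw $n$ independent continuations $w'=w^s+\widetilde W^s$, each with its increment $\xi=\xi^h_s$. Let $\widetilde\Gamma$ be the average of
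\begin{equation}\label{sample}
h^{-1}\big(F_n(w')-F_n(w'-\sqrt h\,\xi\rho^h_s)\big)(\xi^2-1).
\end{equation}
\item Perform step 2 independently $m$ times, and let $\widetilde\Lambda$ be the average of the numbers $|\widetilde\Gamma|$. Return $\widetilde J=\widetilde J_0+\delta\widetilde\Lambda$.
\end{enumerate}
Paths are needed only on the grid and at the times $s$ and $s+h$. The number of evaluations is $(n+2mn)(3n+1)\le C\delta^{-10}$.

Since $F_n$ is $C_1$-Lipschitz, its variance is bounded, and $E|\widetilde J_0-EF_n(W)|\le C\delta^2$. Given $(s,w)$, the Gaussian path $w'-\sqrt h\,\xi\rho^h_s$ is uncorrelated with $\xi$, hence independent of it. So (\ref{sample}) has conditional mean $\Gamma^h_s(w)$, computed for $F_n$. Its absolute value is at most $C_1h^{-1/2}|\xi||\xi^2-1|$. Therefore
\[
E|\widetilde\Gamma-\Gamma^h_s(w)|\le C(hn)^{-1/2}\le C\delta .
\]
Lemmas \ref{entropy} and \ref{three}$(i)$, applied to mollifications of $F_n/C_1$, give $E|\Gamma^h_s(w)|^2\le CL$. It follows that
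\[
E|\widetilde\Lambda-\Lambda_h(F_n)|\le C\delta+C\sqrt{L/m}\le C\delta\sqrt L .
\]
Proposition \ref{limit} gives $|\Lambda_h(F_n)-\Lambda(F_n)|\le C\delta\sqrt L$. Lemma \ref{euler} gives $|J-\hE[F_n(B)]|\le C\delta^2\sqrt L$. Theorem \ref{expansion}, applied to $F_n/C_1$, now yields $E|\widetilde J-J|\le C\delta^2L^2$.

\medskip
$(ii)$ We hide a volatility profile in the neutral term. Define $\mu$ and $\beta$ by $\mu\pm\beta=e^{-(1\mp\delta)^2/2}$. Then $0<\mu<1$ and
\[
\beta=e^{-(1+\delta^2)/2}\sinh\delta\in[\delta/2,\,1/2].
\]
Put
\[
\ell=\min(\tau,1),\qquad n=\lceil32\beta^{-2}\log(4N)\rceil,\qquad k=\frac{\ell}{2n},\qquad\theta_i=-\ell+ik .
\]
For $v\in\{-1,1\}^n$ and a segment $x$, set
\begin{align*}
T_v(x)&=\frac1n\sum_{i=1}^nv_i\Big(\cos\frac{x(\theta_i)-x(\theta_{i-1})}{\sqrt k}-\mu\Big),\\
Q_v(t,x)&=\frac{k_0\ell}{4}\,\Big(1-\frac{2(1-t)}\ell\Big)^+\,\sqrt k\,\Big(T_v(x)-\frac\beta2\Big)^+ .
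\end{align*}
We have $|T_v|\le2$, and $T_v$ is $2k^{-1/2}$-Lipschitz. So $Q_v$ satisfies $(A_2)$. The reference data have $Q=0$, and their cost is $J_0=\hE[B(1)]=0$.

Since $Q_v$ vanishes for $t\le1-\ell/2$, the solution equals $B$ up to that time. The quantity $T_v(X_1)$ involves only such times, and
\[
X(1)=B(1)+\frac{k_0\ell}4\sqrt k\,\big(T_v(X_1)-\beta/2\big)^+ .
\]
Take the deterministic scenario with volatility $1-v_i\delta$ on $[1+\theta_{i-1},1+\theta_i]$, and $1$ elsewhere. The $i$-th cosine then has mean $\mu+v_i\beta$, so $T_v(X_1)$ has mean $\beta$. By Jensen's inequality,
\[
J_v\ge\frac{k_0\ell}8\,\beta\sqrt k\ge\frac{c\,\delta^2}{\sqrt{\log N}} .
\]

On the other hand, fix any segment $x$ and draw $v$ uniformly. Hoeffding's inequality gives
\[
P\big(T_v(x)>\beta/2\big)\le\exp(-n\beta^2/32)\le\frac1{4N}.
\]
Thus $Q_v(t,x)\ne0$ for at most a fraction $1/(4N)$ of the indices $v$. Lemma \ref{hide} proves $(ii)$.

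\medskip
$(iii)$ Take $\mathcal N$ from Lemma \ref{net} and $n=4^m$. Compute $F_n$ on $\mathcal N$, which takes at most $\exp(C2^m)$ evaluations. These values determine
\[
\overline F(w)=\min_{y\in\mathcal N}\big(F_n(y)+C_1\|w-y\|\big),
\]
and the algorithm returns $\hE[\overline F(B)]$. We have $0\le\overline F-F_n\le2C_1\,\mathrm{dist}(\cdot,\mathcal N)$. By Lemmas \ref{euler} and \ref{net}, the error is at most $C2^{-m/2}$. Choose the largest $m$ that $N$ allows.
\end{proof}

\begin{remark}
For Lipschitz functionals of a standard Brownian motion, $(\log N)^{-1/2}$ is the optimal order for deterministic quadrature, and randomization improves it to a power of $N$ \cite{CDMR}. Parts $(ii)$ and $(iii)$ show that this gain is lost for every fixed $\delta>0$. The lower bound also applies to the value of the control problem of \cite{EBRK}, when its coefficients are Lipschitz in the whole segment, since they may be chosen independent of the control.
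\end{remark}

\begin{remark}
No fixed order of smoothness restores a polynomial rate. Let $r\ge1$ be an integer. Let $\phi$ be smooth and convex, with bounded derivatives of all positive orders, zero on $(-\infty,1/2]$ and positive at $1$. In $Q_v$, replace $\sqrt k\,(T_v-\beta/2)^+$ by $\kappa(\beta\sqrt k)^r\phi(T_v/\beta)$. The $j$-th Fr\'echet derivative of $\phi(T_v/\beta)$ is $O((\beta\sqrt k)^{-j})$. For small $\kappa=\kappa(r)$, assumption $(A_2)$ therefore still holds, and the first $r$ derivatives of $Q_v$ in $x$ are bounded by $k_0$. The same proof gives the lower bound $c_r(\delta^2/\sqrt{\log N})^r$.
\end{remark}

Part $(i)$ does not extend to all equations (\ref{general}). If the diffusion may vanish, even the first-order effect can be out of reach.

\begin{proposition}
Consider $dX=d\langle B\rangle-(1+\delta^2)\,dt$ with $\eta=0$, and the cost $\hE[\Psi(X_1)]$. Every algorithm with $N\ge2$ evaluations has mean error at least $c\delta/\log N$ for some $1$-Lipschitz $\Psi$.
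\end{proposition}

\begin{proof}
Deterministic scenarios produce every slope $X'\in[-2\delta,2\delta]$. Let $\ell=\min(\tau,1)$ and $n=\lceil\log_2(4N)\rceil$, and cut $[1-\ell,1]$ into $n$ equal cells. For $v\in\{-1,1\}^n$, take the path that vanishes up to time $1-\ell$ and has slope $2\delta v_i$ on the $i$-th cell. Let $x^v$ be its terminal segment.

These segments are at mutual distance at least $2r$, where $r=2\delta\ell/n$. So at any point $x$, at most one of the functions $\Psi_v(x)=(r-\|x-x^v\|)^+$ is nonzero. Each $\Psi_v$ has cost $r$. Apply Lemma \ref{hide} with the reference $\Psi=0$.
\end{proof}

\begin{remark}
Theorem \ref{main} gives the exact order of $e_N(\delta)$ in $N$ for fixed $\delta$. It also gives $e_N(\delta)=\delta^{2+o(1)}$ as $\delta\to0$, whenever $N\ge C\delta^{-10}$ and $\log N=\delta^{-o(1)}$. We have not determined the logarithmic factors, the joint dependence on $\delta$ and $N$ for larger $N$, or the threshold for a nondegenerate diffusion coefficient that depends on the state.
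\end{remark}

\end{document}
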